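# A SHORT PROOF OF THE IDENTIFICATION THEOREM FOR TRUST REGION METHODS

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of the identification theorem of Burke, Moré and Toraldo for minimizing a continuously differentiable function on a polyhedron. Suppose that the models have uniformly bounded curvature, and that each step gives a sufficient reduction and retains the constraints active at the Cauchy point. If the iterates converge to a nondegenerate stationary point, then its active constraints are identified in finitely many iterations. The proof compares the trust region radius with one affine function of the iterate. It needs no global convergence theory, and no second order agreement between model and objective. We also reprove the same authors' global theorem for closed convex sets, which assumes a uniformly continuous gradient, function values bounded below, and Powell's growth condition on the models. There a logarithmic potential replaces the counting of successful iterations.

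*Key words:* Trust region, linear constraints, convex constraints, identification of active constraints, exposed face, Cauchy point, global convergence.

## 1. Introduction

Let $f$ be continuously differentiable on a closed convex set $\Omega\subset\mathbb R^n$. A trust region method for the problem

$$\min\{f(x):x\in\Omega\}\tag{1.1}$$

obtains a trial step $s_k$ at the iterate $x_k$ from the subproblem

$$\min\{\psi_k(w):x_k+w\in\Omega,\ \|w\|\le\Delta_k\},\tag{1.2}$$

in which $\psi_k$ models the change in $f$. Burke, Moré and Toraldo (1990), cited below as BMT, analyzed methods that solve (1.2) only about as well as one step of gradient projection would. Such a step defines the *Cauchy point* $x_k^C$.

The main local result of BMT is their Theorem 7.2. It concerns a polyhedral $\Omega$, models with uniformly bounded curvature, and steps such that

$$\mathcal A(x_k^C)\subset\mathcal A(x_k+s_k),\tag{1.3}$$

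where $\mathcal A(x)$ is the set of constraints active at $x$. It also assumes that

$$\sum_k\|s_k\|<\infty\quad\Longrightarrow\quad f(x_k+s_k)-f(x_k)-\psi_k(s_k)=o(\|s_k\|^2).\tag{1.4}$$

If $\{x_k\}$ converges to a nondegenerate stationary point $x^*$, the theorem asserts that the projected gradients tend to zero and that, for all large $k$,

$$\mathcal A(x_k)=\mathcal A(x^*),\qquad s_k\in N(x^*)^\perp,\tag{1.5}$$

where $N(x^*)$ is the normal cone. Our purpose is to prove this theorem directly, and without (1.4).

The difficulty is that a trial point with the right active set may be rejected, and the radius may then become too small for the next Cauchy point to reach that set. BMT overcome this by showing that the projected gradient at the Cauchy points tends to zero along a subsequence of *successful* iterations. That is the content of their Theorems 5.3 and 5.5, and it is where (1.4) enters. They then apply the identification theory of Burke and Moré (1988), and show separately that the iterates cannot leave the optimal face.

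We work instead with the affine function and the face

$$h(x)=\langle\nabla f(x^*),x-x^*\rangle,\qquad F=\{x\in\Omega:h(x)=0\}.$$

Late in the iteration, the Cauchy point can miss $F$ only if $\Delta_k=O(h(x_k))$. On the other hand, a step that lands in $F$ and has length $O(h(x_k))$ is accepted, because its first order term is exactly $-h(x_k)$. Thus no rejection can shrink the radius enough to cause a miss. Since the misses cannot go on forever without interruption, they stop altogether.

Section 2 proves the facts about projections and faces that we need, and Section 3 describes the method and estimates the Cauchy step. Beyond calculus, these sections use only the variational inequality and the nonexpansiveness of a projection.

Section 4 treats a general closed convex $\Omega$ and reproves Theorem 4.4 of BMT, under its original hypotheses. The proofs of Powell (1984), Toint (1988) and BMT split the iterations according to the proportion of successes, and Powell's lemma to this effect remains the tool in recent work (Rieussec and Bastin, 2026, Lemma 3.3). We replace it by one telescoping inequality.

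Section 5, which is independent of Section 4, contains the identification theorem. We do not revisit the results of BMT on stationarity of all limit points, convergence of the iterates, or rates of convergence.

The contribution lies in the proofs, and several ingredients are borrowed. The face $F$, and its use in place of nondegeneracy, come from Burke and Moré (1994). Lin and Moré (1999) obtained identification of $F$ by trust region methods with bounded quadratic models, building on that paper and on the subsequence theorem of BMT. We therefore claim no novelty for the weaker hypotheses of Theorem 5.2. The observation that a Cauchy point with the wrong active set forces a substantial predicted decrease also underlies the analyses of Conn, Gould and Toint (1988) and Conn, Gould, Sartenaer and Toint (1993). The device of examining a rejected step together with its successor appears in the proof of Theorem 5.3 of BMT. What we have not found in earlier work is the comparison of $\Delta_k$ with $h(x_k)$, which makes the summability arguments, the subsequence theorem and the invariance lemma unnecessary, and the potential used in Section 4.

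## 2. Projections and exposed faces

Let $P$ be the projection into $\Omega$ for the inner product $\langle\cdot,\cdot\rangle$. Fix $x\in\Omega$ and $g\in\mathbb R^n$, and put $p(\alpha)=P(x-\alpha g)-x$ for $\alpha>0$. The variational inequality for $P$ reads

$$\langle p(\alpha)+\alpha g,\,w-p(\alpha)\rangle\ge0\qquad\text{whenever }x+w\in\Omega.\tag{2.1}$$

The following properties are well known. Part (b) combines monotonicity results of Gafni and Bertsekas (1984) and Toint (1988); for the factorization that proves it, see Beck (2017, Theorem 10.9).

**Lemma 2.1.** *For all $a,b>0$:*

(a) $-\langle g,p(a)\rangle\ge\|p(a)\|^2/a$.

(b) $\|p(a)\|\ge\min\{1,a/b\}\,\|p(b)\|$.

(c) *If $a\le b$ then $\langle g,p(b)\rangle\le\langle g,p(a)\rangle$.*

**Proof.** Part (a) is (2.1) with $w=0$. With $u=p(a)$ and $v=p(b)$, inequality (2.1) gives

$$\langle u+ag,v-u\rangle\ge0,\qquad\langle v+bg,u-v\rangle\ge0.$$

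Their sum is $(b-a)\langle g,u-v\rangle\ge\|u-v\|^2$, which proves (c). Adding them with weights $b$ and $a$ eliminates $g$, and the Cauchy–Schwarz inequality yields

$$0\le\langle bu-av,v-u\rangle\le(b\|u\|-a\|v\|)(\|v\|-\|u\|).$$

Hence $\|u\|\ge\|v\|$ or $b\|u\|\ge a\|v\|$, which proves (b). $\square$

A direction $v$ is *feasible* at $x\in\Omega$ if $x+tv\in\Omega$ for small $t>0$. The closure of the set of these directions is the tangent cone $T(x)$, and the *projected gradient* $\nabla_\Omega f(x)$ is the projection of $-\nabla f(x)$ into $T(x)$. The normal cone is

$$N(x)=\{u:\langle u,y-x\rangle\le0\text{ for all }y\in\Omega\}.$$

A point $x^*\in\Omega$ is *stationary* if $-\nabla f(x^*)\in N(x^*)$. Following Dunn (1987), it is *nondegenerate* if $-\nabla f(x^*)$ lies in the relative interior of $N(x^*)$.

For the rest of this section $\Omega$ is a polyhedron, with

$$\Omega=\{x:\langle c_j,x\rangle\ge\delta_j,\ 1\le j\le m\},\qquad\mathcal A(x)=\{j:\langle c_j,x\rangle=\delta_j\}.$$

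Then $v$ is feasible at $x$ exactly when $\langle c_j,v\rangle\ge0$ for all $j\in\mathcal A(x)$. Given a stationary point $x^*$, we write

$$g^*=\nabla f(x^*),\qquad h(x)=\langle g^*,x-x^*\rangle,\qquad F=\{x\in\Omega:h(x)=0\}.\tag{2.2}$$

Stationarity says that $h\ge0$ on $\Omega$, so $F$ is the face exposed by $-g^*$. The next lemma collects elementary facts about $F$. For their setting see Burke and Moré (1994); the argument for (d) is used in Theorem 6.3 of BMT.

**Lemma 2.2.** *Let $\Omega$ be polyhedral and let $x^*$ be stationary.*

(a) *There is an $\epsilon>0$ such that every $x\in\Omega\setminus F$ has a feasible direction $v$ with $\|v\|=1$ and $\langle g^*,v\rangle\le-3\epsilon$.*

(b) *If $x\in F$, $y\in\Omega$ and $\mathcal A(x)\subset\mathcal A(y)$, then $y\in F$.*

(c) *If $x\in F$ then $\|\nabla_\Omega f(x)\|\le\|\nabla f(x)-g^*\|$.*

(d) *If $x\in F$ and $x^*$ is nondegenerate, then $x-x^*\in N(x^*)^\perp$ and $\mathcal A(x^*)\subset\mathcal A(x)$.*

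**Proof.** (a) At $x\in\Omega\setminus F$ the direction $x^*-x$ is feasible, and $\langle g^*,x^*-x\rangle<0$. It is also feasible at every point with the same active set as $x$. There are finitely many active sets, so finitely many such directions, normalized, serve for all of $\Omega\setminus F$.

(b) The direction $x-y$ is feasible at $x$. Hence $0\le h(x+t(x-y))=-t\,h(y)$ for small $t>0$, and $h(y)=0$.

(c) Since $x$ minimizes $h$ on $\Omega$, we have $\langle g^*,v\rangle\ge0$ for $v\in T(x)$. The projection of $-g^*$ into $T(x)$ is therefore zero, and projections are nonexpansive.

(d) The linear function $u\mapsto\langle u,x-x^*\rangle$ is nonpositive on $N(x^*)$ and vanishes at the relative interior point $-g^*$. It therefore vanishes on all of $N(x^*)$. In particular it vanishes at $-c_j$ for each $j\in\mathcal A(x^*)$. $\square$

## 3. Trust region methods

We now describe the method of BMT, which derives from Toint (1988) and Moré (1988). Here $\Omega$ is any closed convex set. Fix constants

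$$0<\mu_0<\tfrac12,\quad0<\mu_1<\mu_2,\quad0<\eta_1<\eta_2<1,\quad0<\sigma_2<1<\sigma_3,\quad\sigma_0,\gamma_1,\gamma_2,\gamma_3>0,$$

together with $x_0\in\Omega$ and $\Delta_0>0$. The method stops at a stationary iterate, so we assume throughout that no $x_k$ is stationary.

Write $g_k=\nabla f(x_k)$. The curvature of the model is measured by a number $\beta_k\ge1$ such that

$$|\psi_k(w)-\langle g_k,w\rangle|\le\beta_k\|w\|^2\qquad\text{if }x_k+w\in\Omega,\ \|w\|\le\mu_2\Delta_k.\tag{3.1}$$

The number $\beta_k$ defined in Theorem 4.1 of BMT has this property. The model need not be quadratic.

Let $p_k(\alpha)=P(x_k-\alpha g_k)-x_k$. By (2.1), this vector is nonzero because $x_k$ is not stationary. A parameter $\alpha_k>0$ is chosen so that

$$\psi_k(p_k(\alpha_k))\le\mu_0\langle g_k,p_k(\alpha_k)\rangle,\qquad\|p_k(\alpha_k)\|\le\mu_2\Delta_k,\tag{3.2}$$

and so that either $\alpha_k\ge\gamma_1$, or $\alpha_k\ge\gamma_2\bar\alpha_k$ for some $\bar\alpha_k>0$ with

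$$\psi_k(p_k(\bar\alpha_k))\ge(1-\mu_0)\langle g_k,p_k(\bar\alpha_k)\rangle\quad\text{or}\quad\|p_k(\bar\alpha_k)\|\ge\mu_1\Delta_k.\tag{3.3}$$

The Cauchy step $d_k$, the Cauchy point $x_k^C$ and the stationarity measure $\chi_k>0$ are given by

$$\hat\alpha_k=\min\{\alpha_k,\gamma_3\},\qquad d_k=p_k(\hat\alpha_k),\qquad x_k^C=x_k+d_k,\qquad\chi_k=\|d_k\|/\hat\alpha_k.$$

The trial step satisfies $x_k+s_k\in\Omega$, $\|s_k\|\le\mu_2\Delta_k$, and

$$\psi_k(s_k)\le\mu_0\psi_k(p_k(\alpha_k)).\tag{3.4}$$

As in BMT, we allow (3.4) to be replaced by the condition that, for a fixed $\mu>0$,

$$-\psi_k(s_k)\ge\mu\chi_k\min\{\Delta_k,\chi_k/\beta_k\}.\tag{3.5}$$

Lemma 3.1 shows that (3.4) implies (3.5), and only (3.5) is used afterwards. In particular $\psi_k(s_k)<0$ and $s_k\ne0$.

Put $\rho_k=[f(x_k+s_k)-f(x_k)]/\psi_k(s_k)$. Iteration $k$ is *successful* if $\rho_k>\eta_1$, and then $x_{k+1}=x_k+s_k$. Otherwise $x_{k+1}=x_k$. Of the new radius we require only that

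$$\begin{aligned}
&\sigma_0\|s_k\|\le\Delta_{k+1}\le\sigma_3\Delta_k&&\text{for all }k,\\
&\Delta_{k+1}\le\sigma_2\Delta_k&&\text{if }\rho_k\le\eta_1,\\
&\Delta_{k+1}\ge\Delta_k&&\text{if }\rho_k>\eta_2.
\end{aligned}\tag{3.6}$$

The updating rules of BMT, including their variation based on $\|s_k\|$, satisfy (3.6) with $\sigma_0=\sigma_1/\max\{1,\mu_2\}$, where $\sigma_1$ is their smallest contraction factor.

The following estimate is essentially that of Moré (1988). We prove it so that nothing is left to citation.

**Lemma 3.1.** *There is a constant $\kappa>0$ such that, for all $k$,*

$$\|d_k\|\ge\kappa\min\{\Delta_k,\chi_k/\beta_k\}.\tag{3.7}$$

*Moreover, (3.4) implies (3.5) with $\mu=\mu_0^2\kappa$.*

**Proof.** Since $\|d_k\|=\hat\alpha_k\chi_k$, it suffices to show that $\hat\alpha_k\ge\kappa/\beta_k$ or $\|d_k\|\ge\kappa\Delta_k$. Take $\kappa=\min\{\gamma_1,\gamma_3,\mu_1,\gamma_2\mu_1,\gamma_2\mu_0\}$.

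If $\alpha_k\ge\min\{\gamma_1,\gamma_3\}$ then $\hat\alpha_k\ge\kappa\ge\kappa/\beta_k$. Otherwise $\hat\alpha_k=\alpha_k\ge\gamma_2\bar\alpha_k$; write $\bar p=p_k(\bar\alpha_k)$. If $\|\bar p\|\ge\mu_1\Delta_k$, Lemma 2.1(b) gives $\|d_k\|\ge\kappa\Delta_k$. If not, then (3.1) applies to $\bar p$ and the first alternative in (3.3) holds. By Lemma 2.1(a),

$$\beta_k\|\bar p\|^2\ge\psi_k(\bar p)-\langle g_k,\bar p\rangle\ge-\mu_0\langle g_k,\bar p\rangle\ge\mu_0\|\bar p\|^2/\bar\alpha_k,$$

so $\hat\alpha_k\ge\gamma_2\mu_0/\beta_k$. This proves (3.7).

Finally, (3.4), (3.2) and parts (c) and (a) of Lemma 2.1 give

$$-\psi_k(s_k)\ge-\mu_0^2\langle g_k,p_k(\alpha_k)\rangle\ge-\mu_0^2\langle g_k,d_k\rangle\ge\mu_0^2\chi_k\|d_k\|.\qquad\square$$

## 4. Basic convergence theory

The result of this section is Theorem 4.4 of BMT. The first half of the proof, a lower bound on the radius, follows Powell (1984). The second half uses a potential. Potentials that add a power of $\Delta_k$ to $f(x_k)$ are familiar; see, for example, Blanchet, Cartis, Menickelly and Scheinberg (2019). We use a logarithm, weighted so as to absorb any growth in the curvature.

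**Theorem 4.1.** *Suppose that $\nabla f$ is uniformly continuous on the closed convex set $\Omega$ and that $\{f(x_k)\}$ is bounded below. Let $\hat\beta_k=\max_{j\le k}\beta_j$. If $\sum_k1/\hat\beta_k=\infty$, then*

$$\liminf_{k\to\infty}\chi_k=0.$$

**Proof.** Suppose instead that $\chi_k\ge\epsilon$ for all $k$, where $0<\epsilon\le1$. With $c=\mu\epsilon^2$, condition (3.5) gives

$$-\psi_k(s_k)\ge c\min\{\Delta_k,1/\hat\beta_k\}.\tag{4.1}$$

Let $\omega$ be the modulus of continuity of $\nabla f$ on $\Omega$. If $\|s_k\|\le\delta/\hat\beta_k$ with $0<\delta\le1$, then the mean value theorem, (3.1) and (4.1) give

$$|\rho_k-1|\le\frac{(\omega(\delta)+\delta)\|s_k\|}{c\min\{1/\mu_2,1\}\|s_k\|}.$$

Fix $\delta$ so that the right side is less than $1-\eta_2$. By (3.6), every $k$ then satisfies $\Delta_{k+1}\ge\Delta_k$ or $\Delta_{k+1}\ge\sigma_0\delta/\hat\beta_k$. Setting $r_k=\min\{1,\Delta_0,\sigma_0\delta\}/\hat\beta_k$, we obtain by induction that

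$$r_{k+1}\le r_k\le\min\{\Delta_k,\Delta_{k+1}\}.\tag{4.2}$$

In particular, (4.1) implies that $-\psi_k(s_k)\ge cr_k$.

Now define

$$V_k=Mf(x_k)+r_k\Bigl(1+\log\frac{\Delta_k}{r_k}\Bigr),\qquad M=\frac{\log(\sigma_3/\sigma_2)}{\eta_1c}.$$

The function $r\mapsto r(1+\log(\Delta/r))$ has derivative $\log(\Delta/r)$, so it is nondecreasing on $(0,\Delta]$. By (4.2), replacing $r_{k+1}$ by $r_k$ in $V_{k+1}$ cannot decrease it. Hence

$$V_{k+1}-V_k\le M[f(x_{k+1})-f(x_k)]+r_k\log\frac{\Delta_{k+1}}{\Delta_k}.$$

On an unsuccessful iteration the right side is at most $r_k\log\sigma_2$. On a successful one it is at most $r_k(\log\sigma_3-M\eta_1c)$, which is the same number. Since $\log\sigma_2<0$ and $V_k\ge Mf(x_k)$ is bounded below, $\sum_kr_k$ converges. This contradicts the divergence of $\sum_k1/\hat\beta_k$. $\square$

## 5. Identification of constraints

In this section $\Omega$ is polyhedral, $\{x_k\}$ converges to a stationary point $x^*$, and $g^*$, $h$ and $F$ are as in (2.2). Thus $h(x_k)\to0$. We call iteration $k$ a *hit* if $x_k^C\in F$, and a *miss* otherwise. The first result shows that a miss requires a small radius.

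**Lemma 5.1.** *Suppose that $\Omega$ is polyhedral, that $\{\beta_k\}$ is bounded, and that $\{x_k\}$ converges to a stationary point. There is a $c>0$ such that every miss with $k$ sufficiently large satisfies*

$$h(x_k)\ge c\Delta_k,\qquad-\psi_k(s_k)\ge c\Delta_k.\tag{5.1}$$

**Proof.** Let $\beta$ bound $\{\beta_k\}$ and take $\epsilon$ from Lemma 2.2(a). Consider a miss with $\|g_k-g^*\|\le\epsilon$, and let $v$ be the direction which that lemma provides at $x_k^C$. Inequality (2.1), with $w=d_k+tv$ and small $t>0$, gives $\langle d_k+\hat\alpha_kg_k,v\rangle\ge0$. Hence

$$\chi_k\ge-\langle g_k,v\rangle\ge2\epsilon.$$

Using in turn $h(x_k^C)\ge0$, Lemma 2.1(a) and (3.7), we find that

$$h(x_k)\ge-\langle g^*,d_k\rangle\ge(\chi_k-\epsilon)\|d_k\|\ge\epsilon\kappa\min\{\Delta_k,2\epsilon/\beta\}.$$

Since $h(x_k)\to0$, the minimum equals $\Delta_k$ when $k$ is large. Then $h(x_k)\ge\epsilon\kappa\Delta_k$, and (3.5) gives $-\psi_k(s_k)\ge2\epsilon\mu\Delta_k$. $\square$

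We can now prove the main result. A nondegenerate point is stationary by definition, so the statement contains Theorem 7.2 of BMT.

**Theorem 5.2.** *Suppose that $f$ is continuously differentiable on the polyhedron $\Omega$, that $\{\beta_k\}$ is bounded, and that the steps satisfy (1.3). If $\{x_k\}$ converges to a stationary point $x^*$, then $x_k$, $x_k^C$ and $x_k+s_k$ lie in $F$ for all large $k$, and*

$$\lim_{k\to\infty}\|\nabla_\Omega f(x_k)\|=0.$$

*If $x^*$ is nondegenerate, then there is also an index $k_0$ such that*

$$\mathcal A(x_k)=\mathcal A(x^*),\qquad s_k\in N(x^*)^\perp,\qquad k\ge k_0.$$

**Proof.** Along any subsequence on which $s_k\to0$, the mean value theorem and (3.1) give

$$f(x_k+s_k)-f(x_k)=\langle g^*,s_k\rangle+o(\|s_k\|),\qquad\psi_k(s_k)=\langle g^*,s_k\rangle+o(\|s_k\|).\tag{5.2}$$

Thus $\rho_k\to1$ along such a subsequence if either $-\psi_k(s_k)$ or $-\langle g^*,s_k\rangle$ is at least a fixed positive multiple of $\|s_k\|$. Note also that $x_k+s_k\in F$ at every hit, by (1.3) and Lemma 2.2(b).

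*There are infinitely many hits.* Otherwise (5.1) holds for all large $k$. Its first inequality gives $\Delta_k\to0$, so $s_k\to0$. Its second gives $-\psi_k(s_k)\ge(c/\mu_2)\|s_k\|$, so $\rho_k\to1$. By (3.6) the positive sequence $\{\Delta_k\}$ is then eventually nondecreasing, which contradicts $\Delta_k\to0$.

*Only finitely many hits are followed by a miss.* Let $k$ be a large index such that $k$ is a hit and $k+1$ is a miss. Then $x_k+s_k\in F$, whereas $h(x_{k+1})\ge c\Delta_{k+1}>0$. So iteration $k$ is unsuccessful, $x_{k+1}=x_k$, and

$$-\langle g^*,s_k\rangle=h(x_k)=h(x_{k+1})\ge c\Delta_{k+1}\ge c\sigma_0\|s_k\|.\tag{5.3}$$

If there were infinitely many such $k$, then along them (5.3) would give $s_k\to0$, and (5.2) would give $\rho_k\to1$. This is impossible, since $\rho_k\le\eta_1<1$ on unsuccessful iterations.

It follows that every iteration from some index on is a hit, and so has $x_k+s_k\in F$. If one of these iterations is successful, all later iterates lie in $F$. If none is, the iterates are eventually equal to their limit $x^*\in F$. In both cases $x_k\in F$ for large $k$, and Lemma 2.2(c) gives $\nabla_\Omega f(x_k)\to0$.

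Finally, let $x^*$ be nondegenerate and let $k$ be large. By Lemma 2.2(d), both $x_k-x^*$ and $x_k+s_k-x^*$ lie in the subspace $N(x^*)^\perp$, and hence so does $s_k$. The same lemma gives $\mathcal A(x^*)\subset\mathcal A(x_k)$. The reverse inclusion holds because constraints inactive at $x^*$ remain inactive nearby. $\square$

Inequality (5.3) explains why assumption (1.4) can be dropped. The only rejected steps that could cause a miss are those whose first order term is comparable with their length, and for such steps the first order agreement (5.2) already forces acceptance.
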